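# Learning without the Phase or the Anchor: A Measurement–Time Tradeoff for Every Semidefinite Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized PhaseMax recovers a structured signal from a number of magnitude-only measurements proportional to a statistical dimension $d$. It does so only when it is given an *anchor*, a vector that is already correlated with the signal. We show how to replace the anchor by computation, for every seminorm regularizer that can be written as a semidefinite program and for general nonlinear measurements. Let $N$ be the size of the program. Let $k\ge2$ be the lowest tensor power of the signal that the measurements reveal, so that phase retrieval has $k=2$. Given a parameter $J\le d$, our algorithm runs in time $N^{O(J)}$ and uses
$$N^{O(1/J)}\,d^k/J^{k-1}$$
measurements, up to logarithmic factors. Hence, for any fixed $\eta>0$, about $N^{\eta}d^k$ measurements suffice in polynomial time, and the count falls to about $d$ as the running time grows. For the $\ell_1$ norm, the whole curve is matched by a lower bound against low-degree polynomials. In this sense no semidefinite regularizer is harder than sparsity, for any such nonlinearity and any time budget. The algorithm starts from a **tensor anchor**, which a single convex program computes from the regularizer before any data are seen.

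## 1 Introduction

For linear Gaussian measurements, structured recovery has a general theory. A convex regularizer $f$ succeeds once the number of measurements exceeds the statistical dimension of its descent cone [1, 7]. One theorem covers sparse vectors, low-rank matrices and piecewise constant images.

Salehi, Abbasi and Hassibi [23] sought such a theory for phase retrieval. Building on PhaseMax [3, 13], they studied the program
$$\min_{z\in\mathbb R^n}\ -\langle x_{\rm init},z\rangle+\lambda f(z)\qquad\text{subject to}\quad|\langle a_i,z\rangle|\le y_i,\quad 1\le i\le m, \tag{1}$$
where $y_i=|\langle a_i,x_0\rangle|$. They showed that losing the phase costs only a constant factor if the anchor $x_{\rm init}$ is good. They left open what it costs to obtain the anchor.

Known answers treat one structure at a time. For an $s$-sparse signal one first estimates part of the support, which takes about $s^2$ measurements [6]. A general regularizer has no support to estimate. All we know is that its sublevel sets have small Gaussian width, and this does not visibly single out any direction in which to start.

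We show that a short semidefinite description does single out a direction, although in a tensor power of the signal space. Higher powers give better directions and take longer to compute. This yields a tradeoff between measurements and time that holds for all such regularizers at once.

### 1.1 Summary of contributions

- We give one algorithm that attains $d^k/J^{k-1}$ measurements in time $N^{O(J)}$, up to the factors stated above (Theorem 1). It needs no anchor, and it uses only a mean and a variance assumption on the data.
- We prove that every semidefinite regularizer has a tensor anchor of order $J$ whose squared correlation per index is about $J/d$ (Theorem 2).
- We show that a tensor anchor of any order can be turned into an accurate estimate of the signal (Theorem 3). For $k\ge3$, contracting the anchor with the data can stall at order $k$. A density increment argument overcomes this.
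- For phase retrieval, program (1) then recovers the signal exactly from about $d^2/J$ measurements in total (Corollary 1).
- We show that the exponents of $d$, $J$ and $n$ in Theorem 1 are optimal in the low-degree model (Proposition 1).

### 1.2 Prior work

Efficient methods for phase retrieval with a general regularizer assume a good starting point [4, 23, 24]; see also the review in [12]. A constrained spectral initializer is statistically efficient but requires solving a nonconvex problem [20]. Efficient initializers are known for sparse, block-sparse and low-rank signals [6, 16, 18]. The standard lifted programs lose a quadratic factor on sparse signals [21], and there is low-degree evidence that this loss is unavoidable [2].

For general nonlinearities, Damian, Pillaud-Vivien, Lee and Bruna [10] introduced the exponent $k$ and found the rate $n^{k/2}$ for unstructured signals. Chen et al. [8] obtained $s^k$ for sparse signals. Tradeoffs between signal strength and subexponential time are known for sparse PCA [11], sparse tensor PCA [9] and dense tensor PCA [25]. Theorem 1 recovers the exponents in all of these results. To our knowledge, no such bound has been published for general regularizers.

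Our proof of Theorem 2 uses tools developed for *lower* bounds on semidefinite formulations. Comparing a semidefinite factorization with a low-degree sum of squares is the strategy of Lee, Raghavendra and Steurer [19], and the rescaling of the factors follows [5]. Lemma 1 is a Gaussian version of a recent lemma of Kothari and Lin [17, Lemma 3.3], and its proof follows their doubling scheme; see also [22].

## 2 Preliminaries

### 2.1 Problem setup

The unknown is a unit vector $x\in\mathbb R^n$. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean norm of the entries. The letter $g$ denotes a standard Gaussian vector. Constants $c,C>0$ may change from line to line, and they depend only on $k$ and on the target accuracy $\varepsilon$.

The symmetric Hermite tensors are defined by
$$e^{\langle z,a\rangle-\|z\|^2/2}=\sum_{j\ge0}\langle \mathrm{He}_j(a),z^{\otimes j}\rangle/j!.$$
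They satisfy $\mathbb E\langle \mathrm{He}_j(g),U\rangle^2\le j!\|U\|^2$, with equality for symmetric $U$.

**Definition 1.** *(Source)* An order-$k$ source for $x$ with variance $\nu\ge1$ produces independent copies of a random tensor $Z$ such that
$$\mathbb EZ=x^{\otimes k},\qquad \operatorname{Var}\langle Z,U\rangle\le\nu\|U\|^2\quad\text{for every tensor }U.$$

The following models provide sources of constant variance.

- **Phase retrieval.** Two Gaussian measurements $(a,y)$ and $(a',y')$ of $x_0$ give $Z=\frac\pi4\operatorname{sign}(y-y')(aa^{\mathsf T}-a'a'^{\mathsf T})$. This is an order-2 source for $x=x_0/\|x_0\|$.
- **General channels.** Let $a$ be standard Gaussian, and let $y$ have a fixed, known conditional law given $q=\langle a,x\rangle$. Put $\zeta_j(y)=\mathbb E[\mathrm{He}_j(q)\mid y]$. The *generative exponent* $k$ is the least $j\ge1$ with $\zeta_j\not\equiv0$ [10]. Take $Z=\operatorname{sign}(\zeta_k(y))\mathrm{He}_k(a)/\mathbb E|\zeta_k|$.
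- **Non-Gaussian measurements.** Let $a$ have the Gaussian moments up to order eight. Let $y=\langle a,x\rangle^2+e$, where $e$ is independent noise with bounded second moment. Take $Z=\frac12y(aa^{\mathsf T}-I)$.
- **Tensor PCA.** Take $Z=x^{\otimes k}+G$, with $G$ a standard Gaussian tensor.

Running times are in the real-number model. As is customary for programs such as (1), solving a semidefinite program is charged a cost polynomial in its size.

### 2.2 Background on convex analysis

The Gaussian width of a bounded set is $w(K)=\mathbb E\sup_{z\in K}\langle g,z\rangle$. The descent cone $T_f(x)$ is the closed conic hull of $\{h:f(x+h)\le f(x)\}$. Its statistical dimension $d(T_f(x))$ is the expected squared length of the projection of $g$ onto it.

For a seminorm $f$ and $\gamma>0$, let
$$K_\gamma=\{z: f(z)\le\gamma,\ \|z\|\le1\}.$$
The set $K_{f(x)}-x$ lies in $T_f(x)$ and has radius at most 2. Also $K_{t\gamma}\subset tK_\gamma$ for $t\geq1$. Therefore
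$$w(K_{f(x)})^2\le4\,d(T_f(x)),\qquad w(K_{t\gamma})\le t\,w(K_\gamma)\quad(t\ge1). \tag{2}$$

**Definition 2.** *(Semidefinite regularizer)* A seminorm $f$ is a semidefinite regularizer if it is given in the form
$$\{f\le1\}=\{z:\ L_0+L_1(z,\omega)\succeq0\ \text{ for some }\omega\},$$
where $L_1$ is linear and the inequality is strictly feasible.

Then $K_\gamma$ is the projection of the solution set of
$$\mathcal L(z,\omega):=\big(\gamma L_0+L_1(z,\omega)\big)\oplus\begin{pmatrix}1&z^{\mathsf T}\\ z&I\end{pmatrix}\succeq0 .$$
The *size* $N>n$ is the order of this matrix. We may assume that $\omega$ has at most $N^2$ entries. Since $f$ is even, averaging gives a point with $\mathcal L(0,\omega_0)\succ0$.

The $\ell_1$, group, nuclear and total variation regularizers have polynomial size. So do their sums, their infimal convolutions and their compositions with linear maps.

## 3 Main Results

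**Theorem 1** (Measurement–time tradeoff)**.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. Let $f$ be a semidefinite regularizer of size $N$, let $w(K_\gamma)^2\le d\le n$, and let $J\le d$ be a positive multiple of $2k$. There is an algorithm with the following guarantee for every unit vector $x\in K_\gamma$.*

*Given the description of $f$, the numbers $\gamma,J,\nu$, and*
$$m= C\nu(\log N)^C\,\min\Big\{N^{8k/J}\frac{d^k}{J^{k-1}},\ \frac{n^{k/2}}{J^{k/2-1}}\Big\} \tag{3}$$
*samples from an order-$k$ source for $x$ with variance $\nu$, it runs in time $\nu N^{CJ}$. With probability at least $0.95$, it returns a unit vector $v$ with $\min_\pm\|v\pm x\|\le\varepsilon$.*

For constant $J$ the running time is polynomial. For $J\ge\log N$ the factor $N^{8k/J}$ is a constant. For $J$ of order $d\geq\log N$, the bound is $d$ up to logarithms.

The theorem follows from the two results in Sections 3.1 and 3.2. All remaining proofs are in Section 5.

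### 3.1 Constructing a tensor anchor

For a tensor $U$ of order $j$ and a unit vector $x$, define the correlation
$$\kappa_x(U)=|\langle U,x^{\otimes j}\rangle|/\|U\|,\qquad\kappa_x(0)=0 .$$

**Definition 3.** *(Tensor anchor)* A tensor $U$ of order $J$ is an anchor of rate $\theta$ for $K_\gamma$ if $\kappa_x(U)\ge\theta^{J/2}$ for every unit vector $x\in K_\gamma$.

For $J=1$, the rate bounds the squared correlation of an ordinary anchor. We construct anchors from the moment relaxation of the matrix inequality [14].

**Definition 4.** *(Pseudo-prior)* Let $J$ be even. A pseudo-prior is a linear functional $\tilde{\mathbb E}$ on polynomials in $(z,\omega)$ of degree at most $J+1$ such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}[(\|z\|^2-1)q]=0,\qquad\tilde{\mathbb E}p^2\ge0,\qquad\tilde{\mathbb E}[v^{\mathsf T}\mathcal Lv]\ge0 .$$
Here $q$ ranges over polynomials in $z$ of degree at most $J-2$. The scalar $p$ and the entries of the vector $v$ range over polynomials in $z$ of degree at most $J/2$.

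Let $M$ be the point of least norm in the closure of
$$\{\tilde{\mathbb E}z^{\otimes J}:\ \tilde{\mathbb E}\text{ is a pseudo-prior}\}, \tag{4}$$
and put $\theta_J=\|M\|^{2/J}$.

Evaluation at a unit vector $x\in K_\gamma$, with a feasible $\omega$, is a pseudo-prior. The optimality of $M$ therefore gives $\langle M,x^{\otimes J}\rangle\ge\|M\|^2$. Hence **$M$ is an anchor of rate $\theta_J$**. Finding it is a semidefinite program of size $N^{O(J)}$.

**Theorem 2** (Every semidefinite regularizer has a good anchor)**.** *Suppose that $K_\gamma$ contains a unit vector and $w(K_\gamma)^2\le d$. For every even $J$ with $2\le J\le\min\{d,n\}$,*
$$\theta_J\ \ge\ \max\Big\{c\,N^{-8/J}\frac{J}{d\log^3d},\ \sqrt{\frac J{2en}}\Big\}.$$

In particular $\|M\|\ge N^{-O(J)}$. Solving (4) to accuracy $N^{-O(J)}$ thus loses only a constant factor in the rate.

### 3.2 Recovery from a tensor anchor

**Theorem 3** (From a tensor anchor to the signal)**.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. Suppose we are given an anchor of rate $\theta\in[1/N,1]$ for $K_{16\gamma/\varepsilon}$, whose order $J\le N$ is a multiple of $k$. Then the conclusion of Theorem 1 holds with*
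$$m= C\nu(\log N)^C\,J\,\theta^{-k}.$$

*Proof of Theorem 1.* Solve (4) at level $16\gamma/\varepsilon$. By (2), Theorem 2 applies with $(16/\varepsilon)^2d$ in place of $d$. Insert the resulting rate into Theorem 3. ∎

The algorithm computes $\theta_J$. It therefore uses fewer samples than (3) whenever the regularizer has a better anchor than Theorem 2 promises.

### 3.3 Perfect recovery by regularized PhaseMax

**Corollary 1.** *Let $y_i=|\langle a_i,x_0\rangle|$ with independent standard Gaussian $a_i$, and let $f$ be a semidefinite regularizer of size $N$. Put $x=x_0/\|x_0\|$ and $d_0=d(T_f(x_0))$. Suppose we know $\gamma>0$ with $f(x)\le\gamma\le2f(x)$, and let $J\le d_0$ be a positive multiple of 4.*

*Compute $x_{\rm init}$ by Theorem 1 with $\varepsilon=1/4$. Then solve (1) on $Cd_0$ fresh measurements, with*
$$\tfrac18\le\lambda\cdot\operatorname{dist}(0,\partial f(x_0))\le\tfrac14 .$$
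*With probability at least $0.9$, the solution is unique and equals $\pm x_0$. The total time is $N^{O(J)}$, and the total number of measurements is at most*
$$C(\log N)^CN^{16/J}\,d_0^2/J .$$

The stated range of $\lambda$ contains a power of two. One unused measurement almost surely distinguishes $\pm x_0$ from any incorrect candidate, so $\lambda$ can be found by trial.

### 3.4 Optimality and examples

**Proposition 1** (Low-degree lower bound)**.** *Consider a Gaussian channel of generative exponent $k\ge2$, and let $s\le n$. There is a prior on $s$-sparse unit vectors with the following property. Let $\mathbb P$ be the law of $m$ measurements, and let $\mathbb Q$ be the law with the same marginals in which the $y_i$ are independent of the $a_i$. Suppose that*
$$J\le cs\qquad\text{and}\qquad m\le c\min\Big\{\frac{s^k}{J^{k-1}},\ \frac{n^{k/2}}{J^{k/2-1}}\Big\}.$$
*Then $|\mathbb E_{\mathbb P}p-\mathbb E_{\mathbb Q}p|\le\frac12\sqrt{\operatorname{Var}_{\mathbb Q}p}$ for every $p\in L^2(\mathbb Q)$ that is a polynomial of degree at most $J$ in the $a_i$, with arbitrary dependence on the $y_i$.*

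**Example 1 (sparse signals).** For $f=\|\cdot\|_1$ and $\gamma=\sqrt s$, we have $N=O(n)$ and $d=O(s\log n)$. For $J\ge\log n$, Proposition 1 matches both terms of (3) up to logarithmic factors. For smaller $J$ the remaining gap is $n^{O(1/J)}$.

**Example 2 (a general regularizer).** Let $f$ have size $n^{O(1)}$, let $d_0=n^{\Omega(1)}$, and fix $0<\alpha<1$. Corollary 1 gives exact phase retrieval from $\tilde O(d_0^{1+\alpha})$ measurements in time $\exp(\tilde O(d_0^{1-\alpha}))$. Here $\tilde O$ hides powers of $\log n$.

**Example 3 (a structure easier than sparsity).** Split the coordinates into blocks $B$ of size $p$, and let $f(z)=\sum_B\|z_B\|$ and $\gamma=\sqrt s$. Every unit vector in $K_{16\gamma/\varepsilon}$ has a block with $\|z_B\|^2\ge c/s$. If $I_B$ is the projector onto block $B$, then $\sum_BI_B^{\otimes J/2}$ is an anchor of rate $cn^{-1/J}/(s\sqrt p)$. For $J\asymp\log n$, Theorem 3 gives $\tilde O((s\sqrt p)^k)$ measurements, although $d$ is about $sp$. For $k=2$ this is the rate of [16].

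## 4 Conclusion and Future Directions

For every semidefinite regularizer, the anchor assumed by regularized PhaseMax can be replaced by computation. In the worst case, the exchange rate between time and measurements is the one for sparse vectors. The same holds for every channel of generative exponent $k\ge2$.

The result has three limitations. In polynomial time we lose a factor $N^{\eta}$, which methods tailored to sparsity avoid. The lower bound concerns detection by low-degree polynomials, so it is evidence of hardness and does not cover all algorithms. Finally, the constants and the powers of $\log N$ are large. It would be useful to know whether a single lifted convex program attains (3), and to extend the theorem to complex signals and to several hidden directions.

## 5 Appendix

### 5.1 A positive interpolation lemma

Write $P_\tau F(u)=\mathbb EF(u+\sqrt\tau g)$ for the heat semigroup.

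**Lemma 1.** *Let $\ell\ge1$, and let $Q$ be a measurable function on $\mathbb R^n$ whose values are symmetric $N\times N$ matrices with $0\preceq Q\preceq I$. There is a matrix polynomial $V$ of degree at most $\ell$, with $N$ rows, such that $VV^{\mathsf T}$ and $P_1Q$ have the same Taylor expansion at $0$ through degree $\ell$, and*
$$\|\nabla^jV(0)\|^2\le2(\ell+1)N\,L^j\quad(0\le j\le\ell),\qquad\text{where } L\le C\ell\log^2(2\ell).$$

*Proof.* Let $T$ be the least integer with $2^T\ge4\ell$. For $0\le i\le T$ put
$$\tau_i=2^{i-T-1},\qquad D_i=4i^22^i,$$
and let $L=2(D_T+\ell)$.

**A cost function.** For a smooth matrix function $F$, let $\mathcal E(F)$ be the infimum of $\sum_{j\le\ell}L^{-j}\|\nabla^jV(0)\|^2$ over smooth $V$ such that $VV^{\mathsf T}$ agrees with $F$ through degree $\ell$. The rows of $V$ may lie in any Hilbert space. Only finitely many Taylor coefficients matter, so $V$ can always be replaced by a polynomial with finitely many columns.

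The cost is positively homogeneous. It is subadditive, because factors can be concatenated.

Let $\mathcal E^*$ be the supremum of $\mathcal E(P_1Q)$ over all admissible $Q$. It is finite, as one sees from the factor
$$V(u)=\big[Q^{1/2}(g)e^{\langle u,g\rangle/2-\|u\|^2/4}\big]_g,$$
whose rows lie in Gaussian $L^2$. Rescaling the variable shows that, for $0\preceq R\preceq\eta I$ and $\tau\le1/2$,
$$\mathcal E(P_{1-\tau}R)\le\eta(1-\tau)^{-\ell}\mathcal E^*\le\eta e^{2\tau\ell}\mathcal E^*. \tag{5}$$

**A decomposition.** Let $H=Q^{1/2}$, and define
$$\Phi_r^\tau=\frac{\tau^r}{r!}\sum_{\alpha\in[n]^r}(\partial_\alpha P_\tau H)^2\succeq0 .$$
Apply Parseval's identity for the Hermite expansion to $H$, and then to each $\partial_\alpha P_\tau H$. This gives
$$\sum_{r\ge0}\Phi^\tau_r=P_\tau Q\preceq I,\qquad P_\tau\Phi^\tau_{r'}=\sum_{r\ge r'}\binom r{r'}2^{-r}\Phi_r^{2\tau}. \tag{6}$$

Set $S_0=\Phi_0^{\tau_0}$ and $R_0=P_{\tau_0}Q-S_0$. The matrix $R_0$ is a variance, so
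$$0\preceq R_0\preceq P_{\tau_0}\big((H-I/2)^2\big)\preceq I/4 .$$

Suppose inductively that $S_{i-1}=\sum_{r\le D_{i-1}}c_{i-1,r}\Phi_r^{\tau_{i-1}}$ with coefficients in $[0,1]$. By (6),
$$P_{\tau_{i-1}}S_{i-1}=\sum_rc_{i,r}\Phi_r^{\tau_i},\qquad0\le c_{i,r}\le\Pr\{\mathrm{Bin}(r,1/2)\le D_{i-1}\}.$$
Let $S_i$ collect the terms with $r\le D_i$, and let $R_i$ collect the rest. For $r>D_i$, Hoeffding's inequality gives
$$c_{i,r}\le\exp\Big(-\frac{(D_i-2D_{i-1})^2}{2D_i}\Big)\le e^{-2^{i+1}}.$$
Hence $0\preceq R_i\preceq e^{-2^{i+1}}I$ for $i\geq 1$. Since $\tau_T=1/2$, telescoping yields
$$P_1Q=P_{1/2}S_T+\sum_{i=0}^TP_{1-\tau_i}R_i. \tag{7}$$

**Bounding the cost.** We have $2\tau_i\ell\le2^i/4$. By (5), the sum in (7) costs at most
$$\Big(\tfrac14e^{1/4}+\sum_{i\ge1}e^{-2^{i+1}+2^i/4}\Big)\mathcal E^*\le0.4\,\mathcal E^*.$$

The first term of (7) equals $VV^{\mathsf T}$ for
$$V(u)=\Big[\sqrt{c_{T,r}2^{-r}/r!}\ \,\partial_\alpha P_{1/2}H(u+g/\sqrt2)\Big]_{r\le D_T,\ \alpha\in[n]^r,\ g}.$$
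For $j\le\ell$, the first identity in (6) gives
$$\|\nabla^jV(0)\|^2\le\sum_{r\le D_T}2^j\frac{(r+j)!}{r!}\,\mathbb E\operatorname{tr}\Phi_{r+j}^{1/2}(g/\sqrt2)\le NL^j .$$
Therefore $\mathcal E^*\le(\ell+1)N+0.4\,\mathcal E^*$, and so $\mathcal E^*<2(\ell+1)N$. ∎

### 5.2 Proof of Theorem 2

Fix a pseudo-prior. Put $\ell=J/2$, $M_j=\tilde{\mathbb E}z^{\otimes j}$ and $\theta=\|M_J\|^{2/J}$. It suffices to prove the stated lower bounds for $\theta$.

The idea is as follows. Duality certifies that $\langle g,z\rangle\le b$ on $K_\gamma$ for typical $g$, where $b$ is about $\sqrt d$. We interpolate these certificates by a positive semidefinite polynomial and evaluate it at $g=2bz$, where the inequality is false. The terms of degree above $\ell$ must then be large, and this forces $\theta$ to be large.

**Step 1: moment bounds.** The matrix $(\tilde{\mathbb E}z^\alpha z^\beta)$, indexed by words in $[n]$ of length at most $\ell$, is positive semidefinite. So is its entrywise square. Summing that square over words of given lengths shows that $(\|M_{i+j}\|^2)_{0\le i,j\le\ell}$ is positive semidefinite.

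Hence $j\mapsto\|M_{2j}\|$ is log-convex. Its terms are positive because $\tilde{\mathbb E}\|z\|^{2j}=1$, and its first term is 1. It follows that $\|M_{2j}\|\le\theta^j$ for $j\le\ell$. Consequently
$$\tilde{\mathbb E}\langle U,z^{\otimes j}\rangle^2=\langle U\otimes U,M_{2j}\rangle\le\theta^j\|U\|^2\qquad(j\le\ell). \tag{8}$$

Let $M^\circ$ be the $J$-th moment tensor of the uniform law on the sphere. Rotation invariance gives $\langle M^\circ,z^{\otimes J}\rangle=\|M^\circ\|^2\|z\|^J$, and so $\|M_J\|\ge\|M^\circ\|$. Moreover,
$$\|M^\circ\|^2=\frac{(J-1)!!}{n(n+2)\cdots(n+J-2)}\ge\Big(\frac J{2en}\Big)^{J/2}.$$
This proves the second bound of the theorem.

**Step 2: bounded dual certificates.** Let $b=C_1\sqrt{d\log d}$ and $t=2b$, where $C_1$ is a large absolute constant. Let
$$\mathcal G=\{g:\ \textstyle\sup_{z\in K_\gamma}\langle g,z\rangle\le b\}.$$
Gaussian concentration gives $\delta:=\Pr\{g\notin\mathcal G\}\le e^{-b^2/8}$. Since $\ell\le d$, we can choose $C_1$ so that
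$$9\,\delta^{1/4}t^\ell\le1/2. \tag{9}$$

For $g\in\mathcal G$, strict feasibility and semidefinite duality provide $\Lambda(g)\succeq0$ with
$$\langle\Lambda(g),\mathcal L(z,\omega)\rangle=b-\langle g,z\rangle\qquad\text{identically in }(z,\omega).$$
Any constant slack is absorbed by a diagonal entry of $\mathcal L$ that equals 1. We take the solution of least norm, which is measurable in $g$.

Let $\mathcal W$ be the set of $W\succeq0$ with $\langle W,\mathcal L\rangle\equiv2b$. It is convex, it is compact by strict feasibility, and it contains $\Lambda(g)+\Lambda(-g)$ for every $g\in\mathcal G$.

Choose $W\in\mathcal W$ of maximal determinant on the sum of the ranges of the members of $\mathcal W$. Inverses below are taken on that subspace. First-order optimality gives $\operatorname{tr}(W^{-1}W')\le N$ for all $W'\in\mathcal W$, and hence $\Lambda(g)\preceq NW$. Define
$$Q(g)=\tfrac1N\mathbf 1_{\mathcal G}(g)\,W^{-1/2}\Lambda(g)W^{-1/2},\qquad B=N\,W^{1/2}\mathcal L(z,\omega)W^{1/2}.$$
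Then
$$0\preceq Q\preceq I,\qquad\operatorname{tr}B=2bN,\qquad\langle Q(g),B\rangle=\mathbf 1_{\mathcal G}(g)(b-\langle g,z\rangle). \tag{10}$$

For vectors $v$ of polynomials in $z$ of degree at most $\ell$, we have
$$0\le\tilde{\mathbb E}[v^{\mathsf T}Bv]\le2bN\,\tilde{\mathbb E}\|v\|^2. \tag{11}$$
The lower bound follows from Definition 4. The upper bound follows from the lower bound and the identity
$$\|v\|^2\operatorname{tr}B-v^{\mathsf T}Bv=\sum_{i<j}(v_ie_j-v_je_i)^{\mathsf T}B(v_ie_j-v_je_i).$$

**Step 3: extrapolation.** Apply Lemma 1 to $Q$, and write $V=\sum_{j\le\ell}V_j$ in homogeneous parts. By (10), the Taylor polynomial of $u\mapsto\langle P_1Q(u),B\rangle$ through degree $\ell$ is
$$b-\langle u,z\rangle-\sum_{j\le\ell}\frac1{j!}\mathbb E\Big[\mathbf 1_{\mathcal G^c}(g)(b-\langle g,z\rangle)\langle \mathrm{He}_j(g),u^{\otimes j}\rangle\Big]. \tag{12}$$
This polynomial also equals $\sum_{i+j\le\ell}\operatorname{tr}(V_i(u)^{\mathsf T}BV_j(u))$. Substitute $u=tz$ and apply $\tilde{\mathbb E}$. The first two terms of (12) give $b-t=-b$.

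To bound the sum in (12), use the Cauchy–Schwarz inequality for $\mathbb E\tilde{\mathbb E}$. We have $\mathbb E\tilde{\mathbb E}\langle \mathrm{He}_j(g),z^{\otimes j}\rangle^2=j!$. Since $M_2\succeq0$ has trace one, $\mathbb E(g^{\mathsf T}M_2g)^2\le3$, and so
$$\mathbb E\big[\mathbf 1_{\mathcal G^c}\tilde{\mathbb E}(b-\langle g,z\rangle)^2\big]\le2b^2\delta+2\sqrt{3\delta}\le6b^2\sqrt\delta .$$
By (9), the sum contributes in absolute value at most
$$\sqrt6\,b\,\delta^{1/4}\sum_{j\le\ell}\frac{t^j}{\sqrt{j!}}\le9b\,\delta^{1/4}t^\ell\le\frac b2 .$$

On the other hand, (11) gives $\tilde{\mathbb E}\operatorname{tr}(V(tz)^{\mathsf T}BV(tz))\ge0$. It follows that
$$\frac b2\le\sum_{\substack{i,j\le\ell\\ i+j>\ell}}t^{i+j}\,\tilde{\mathbb E}\operatorname{tr}\big(V_i(z)^{\mathsf T}BV_j(z)\big).$$

By (8) and Lemma 1, $\tilde{\mathbb E}\|V_j(z)\|^2\le2(\ell+1)N(L\theta)^j/(j!)^2$. Cauchy–Schwarz for the form in (11) now gives
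$$\frac b2\le4b(\ell+1)N^2\sum_{r=\ell+1}^{2\ell}\frac{(2t\sqrt{L\theta})^r}{r!}.$$

Put $\eta=2et\sqrt{L\theta}/\ell$. Since $r!\ge(\ell/e)^r$ in this range, each summand is at most $\eta^r$. Thus either $\eta\ge1$ or $8\ell(\ell+1)N^2\eta^\ell\ge1$. In both cases $\eta\ge N^{-2/\ell}/16$, and therefore
$$\theta\ge c\,N^{-4/\ell}\frac{\ell^2}{b^2L}\ge c\,N^{-8/J}\frac J{d\log^3d}.\qquad∎$$

### 5.3 Contracting a tensor with the data

Write $\kappa=\kappa_x$. If $Y$ has order $k$, let $U[Y]$ be the contraction of the first $k$ indices of $U$ with $Y$.

A *$\sigma$-observation* of a tensor $X$ is a random tensor $Y=X+E+\sigma G$. Here $E$ is centered and satisfies $\mathbb E\langle E,U\rangle^2\le\sigma^2\|U\|^2$ for all $U$, and $G$ is an independent standard Gaussian tensor. We obtain a $\sigma$-observation of $x^{\otimes k}$ by averaging $\lceil\nu/\sigma^2\rceil$ fresh samples and adding $\sigma G$ ourselves.

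The next two lemmas hold for all $k\ge1$, with absolute constants.

**Lemma 2** (Splitting)**.** *Let $U\ne0$ have order $j>k$, and put $\beta=\|U[x^{\otimes k}]\|/\|U\|$. Let $Y$ be a $\sigma$-observation of $x^{\otimes k}$. Let $U^\flat$ be the contraction of the last $j-k$ indices of $U$ with a standard Gaussian tensor. There is a random variable $\xi\ge1$, with $\Pr\{\xi>t\}\le13t^{-1/4}$, such that*
$$\kappa(U)\le\xi\,\kappa(U[Y])\max\{\beta,\sigma\},\qquad\beta\le\xi\,\kappa(U^\flat).$$

*Proof.* Normalize $\|U\|=1$, and let $s\ge2$. Put $a=\langle U,x^{\otimes j}\rangle$. For the first inequality we may assume $a\ne0$. Then
$$\langle U[Y],x^{\otimes(j-k)}\rangle=a+e+bg_1$$
for some $b>0$, where $\mathbb Ee^2\le b^2$ and $g_1$ is an independent standard normal variable.

We claim that $\Pr\{|a+e+bg_1|\le|a|/s\}\le8s^{-1/2}$. If $|a|\le b\sqrt s$, this follows from the bound on the Gaussian density. Otherwise it follows from Chebyshev's inequality.

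Next, $\mathbb E\|U[Y]\|^2\le\beta^2+2\sigma^2$. So $\|U[Y]\|\le s\max\{\beta,\sigma\}$ except with probability $3/s^2$.

Finally, $\langle U^\flat,x^{\otimes k}\rangle\sim\mathcal N(0,\beta^2)$ and $\mathbb E\|U^\flat\|^2=1$. So $\kappa(U^\flat)\ge\beta/s^2$ except with probability $2/s$.

Both inequalities therefore hold with the factor $s^2$, except with probability $13s^{-1/2}$. Let $\xi$ be the least factor, at least 1, for which they hold. ∎

**Lemma 3** (Descent)**.** *Let $U$ have order $qk+r$, where $1\le r\le k$. From $q$ independent $\sigma$-observations of $x^{\otimes k}$ we can compute tensors $V_1,\dots,V_q$ of order $k$ and a tensor $R$ of order $r$ with the following property. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\kappa(U)\le\kappa(R)\Big(C\delta^{-16}\max\{\sigma,\kappa(V_1),\dots,\kappa(V_q)\}\Big)^q .$$

*Proof.* Put $U_0=U$, $V_i=U_{i-1}^\flat$, $U_i=U_{i-1}[Y_i]$ and $R=U_q$. The case $q=0$ is trivial. Otherwise Lemma 2 gives
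$$\kappa(U_{i-1})\le\xi_i^2\,\kappa(U_i)\max\{\kappa(V_i),\sigma\},$$
where $\mathbb E[\xi_i^{1/8}\mid\text{past}]\le C$. Multiply these inequalities and apply Markov's inequality to $\prod_i\xi_i^{1/8}$. ∎

We also use the following **median estimate**. Given $N^{O(1)}$ unit tensors $U$, take the median of $\langle Y,U\rangle$ over $C\log N$ fresh $\sigma$-observations $Y$ of $X$. By Chebyshev's and Hoeffding's inequalities, every median is within $3\sigma$ of $\langle X,U\rangle$. The failure probability can be made any fixed negative power of $N$.

### 5.4 Proof of Theorem 3

Let $U$ be the given anchor. Set $\delta=(C_2\log N)^{-2}$ with $C_2$ large, and let $\Gamma=C\delta^{-16}$ be as in Lemma 3. Define
$$\kappa_0=\frac{\theta^{k/2}}\Gamma,\qquad\theta_1=\frac{\kappa_0^{2/k}}{(2\Gamma)^{2k-4}},\qquad\rho_0=\frac{\sqrt{\theta_1}}\Gamma,\qquad\sigma=c\,\varepsilon^2\rho_0^k,$$
with $c$ small. Note that $\rho_0^2\ge c\,\theta/(\log N)^C$.

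Steps 1–3 maintain lists of candidates and apply each fresh observation to every member of a list. The analysis follows only a best member, which is determined by the past. It invokes Lemma 3, or the event $\xi\le\Gamma$ in Lemma 2, $O(\log N)$ times. All of these invocations succeed with probability at least $0.98$.

**Step 1: from order $J$ to order $k$.** Apply Lemma 3 to $U$ with $r=k$. Let $\kappa_*$ be the largest correlation among its $J/k$ outputs. Then
$$\theta^{J/2}\le(\Gamma\max\{\sigma,\kappa_*\})^{J/k}.$$
Since $\sigma<\kappa_0$, we get $\kappa_*\ge\kappa_0$.

**Step 2: from order $k$ to order 2.** Let $V$ be a unit tensor of order $k$ with $\kappa(V)\ge\kappa_0$. View it as an $n\times n^{k-1}$ matrix, and put
$$A=(VV^{\mathsf T})^{1/2},\qquad A'=(V^{\mathsf T}V)^{1/2}.$$
These are unit tensors of orders $2$ and $2k-2$. Cauchy–Schwarz, applied to the singular value decomposition of $V$, gives
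$$\kappa(V)^2\le\kappa(A)\kappa(A').$$
Hence either $\kappa(A)\ge\kappa(V)^{2/k}\ge\theta_1$, or $\kappa(A')\ge\kappa(V)^{2-2/k}$.

In the second case, consider $(A')^{\otimes(k-1)}$. Its order is $2(k-1)^2=qk+2$ with $q=2k-4$, and its correlation is at least $\kappa(V)^{q+2/k}$. Apply Lemma 3 to it. Since $\sigma\le\kappa(V)$, one of two outcomes occurs:

- some $V_i$ satisfies $\kappa(V_i)\ge2\kappa(V)$; or
- the matrix $R$ satisfies $\kappa(R)\ge\kappa(V)^{2/k}/(2\Gamma)^q\ge\theta_1$.

The algorithm performs this operation on every order-$k$ tensor in its list. It appends the $V_i$ to that list, and it stores $A$ and $R$ in a list of matrices.

A correlation cannot double more than $\log_2(1/\kappa_0)$ times. So after $O(\log N)$ rounds, some stored matrix has correlation at least $\theta_1$. Each round enlarges the lists by a constant factor, so they have size $N^{O(1)}$.

Replace each stored matrix by the matrix absolute value of its symmetric part, and normalize. This does not decrease its correlation. The list now contains a matrix $A\succeq0$ with
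$$\|A\|=1,\qquad a:=x^{\mathsf T}Ax\ge\theta_1,\qquad\|Ax\|\le\sqrt a .$$

**Step 3: from order 2 to order 1.** This step is a weighted form of the partial trace method [15]. It is run on every stored matrix.

If $k$ is odd, apply Lemma 2 to $A^{\otimes(k+1)/2}$. Its correlation is $a^{(k+1)/2}$, and $\max\{\beta,\sigma\}\le a^{k/2}$. The resulting vector has correlation at least $\sqrt a/\Gamma\ge\rho_0$.

If $k$ is even, iterate the map $v\mapsto(v\otimes A^{\otimes k/2})[Y]$ with fresh observations $Y$. Suppose $\kappa(v)=\rho$. The tensor being contracted has correlation $\rho a^{k/2}$, and $\beta\le\rho a^{(k-1)/2}$. By Lemma 2, the new correlation is at least
$$\Gamma^{-1}\min\{\sqrt a,\ \rho a^{k/2}/\sigma\}\ge\min\{\rho_0,2\rho\}.$$
Run $\lceil\log_2n\rceil$ iterations from each coordinate vector. One of these vectors starts with $\rho\ge n^{-1/2}$.

For either parity, we obtain a list of $N^{O(1)}$ unit vectors whose best correlation $\rho_*$ is at least $\rho_0$. Steps 1–3 use $O(J+\log N)$ observations at level $\sigma$, which is within the sample budget.

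**Step 4: boosting the correlation.** This step proceeds in rounds.

*Reduction to linear observations.* Apply the median estimate to the tensors $v^{\otimes k}$, for $v$ in the list, and select the $v$ with the largest absolute estimate. By the choice of $\sigma$, its correlation $\rho$ satisfies $\rho\ge(1-\varepsilon^2/8)\rho_*$. We also obtain a number $\hat\rho\in[\rho,2^{1/k}\rho]$. We clip $\hat\rho$ to $[\rho_0/2,2]$, which changes nothing when the estimates are accurate.

The vectors $Z[v^{\otimes(k-1)}]/\hat\rho^{k-1}$ have mean $x'=\pm\alpha x$ for some $\alpha\in[1/2,1]$. Their variance in any unit direction is at most $\nu\hat\rho^{2-2k}$. Note that $x'\in K_\gamma$.

*One update.* Let $C_0$ be the constant $C\delta^{-16}$ of Lemma 3 at $\delta=1/2$. Put
$$\tau=\frac{\varepsilon\sqrt\theta}{16C_0},\qquad\sigma'=\frac\tau6 .$$
Start from $z_0=0$. Given $z_s\in K_\gamma$, let $h=x'-z_s$. Subtracting $z_s$ lets us form $\sigma'$-observations of $h$.

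Suppose $\|h\|\ge\varepsilon/8$. Since $f(h)\le2\gamma$, the unit vector $\bar h=h/\|h\|$ lies in $K_{16\gamma/\varepsilon}$. Hence $\kappa_{\bar h}(U)\ge\theta^{J/2}$.

Run Lemma 3 on $U$ with $k=r=1$. Up to a scalar factor, which does not affect correlations, its inputs are observations of $\bar h$ at level $\sigma'/\|h\|<\sqrt\theta/C_0$. So with probability at least $1/2$, one of its $J$ normalized outputs $u$ satisfies
$$|\langle u,h\rangle|\ge\|h\|\sqrt\theta/C_0\ge2\tau .$$

Repeat this $C\log N$ times, and use the median estimate to choose among all outputs and their negatives. This gives a unit vector $u$ with $\langle u,h\rangle\ge2\tau-6\sigma'=\tau$. Let $z_{s+1}$ be the projection of $z_s+\tau u$ onto $K_\gamma$. Then
$$\|x'-z_{s+1}\|^2\le\|x'-z_s\|^2-\tau^2. \tag{13}$$

*One round.* Perform $S=\lceil16\hat\rho^2/\tau^2\rceil$ updates, and add all normalized iterates to the list. Every vector $z$ satisfies $\|x'-z\|^2\ge\alpha^2(1-\kappa(z)^2)$. There are two cases.

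- If $\|x'-z_s\|<\varepsilon/8$ for some $s$, then $\kappa(z_s)^2\ge1-\varepsilon^2/16$.
- Otherwise (13) gives $\|x'-z_S\|^2\le\alpha^2-16\rho^2$. Hence $\kappa(z_S)\ge4\rho\ge2\rho_*$.

The first case must therefore occur within $O(\log N)$ rounds. A final selection returns a vector $v$ with $\kappa(v)\ge1-\varepsilon^2/2$, which means $\min_\pm\|v\pm x\|\le\varepsilon$.

*Cost.* Step 4 makes $N^{O(1)}$ updates and selections, each of which fails with a suitably small inverse polynomial probability. Its total failure probability is at most $0.02$.

The selections of $v$ use $O(\log^2N)$ observations at level $\sigma$. The number of samples used by the updates of one round is at most
$$S\cdot CJ\log N\cdot\big\lceil\nu\hat\rho^{2-2k}/\sigma'^2\big\rceil\ \le\ C\nu(\log N)^CJ\,\theta^{-2}\hat\rho^{4-2k}\ \le\ C\nu(\log N)^CJ\,\theta^{-k}.$$
Here we used $k\ge2$ and $\hat\rho\ge\rho_0/2$. All tensors have order $O(J)$, and each projection is a semidefinite program, so the running time is $\nu N^{CJ}$. ∎

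### 5.5 Proof of Corollary 1

By (2), Theorem 1 applies with $d=\min\{16d_0,n\}$. After changing the sign of $x_0$ if necessary, we may assume $\|x_{\rm init}-x\|\le1/4$. The rest is an empirical process argument in the manner of [4].

Let $v_0$ be the element of least norm in $\partial f(x_0)$. It is nonzero because $\langle v_0,x\rangle=f(x)>0$. The directional derivative satisfies $f'(x_0;-v_0/\|v_0\|)=-\|v_0\|$.

Put $\tilde a_i=\operatorname{sign}(\langle a_i,x\rangle)a_i$. If $x_0$ is not the unique solution of (1), there is a unit vector $h$ with
$$\lambda f'(x_0;h)\le\langle x_{\rm init},h\rangle,\qquad\langle\tilde a_i,h\rangle\le0\quad\text{for all }i. \tag{14}$$
Let $\mathcal H$ be the set of unit vectors that satisfy the first inequality. Every $h\in\mathcal H$ has two properties.

- We have $\langle x_{\rm init}-\lambda v_0,h\rangle\ge0$ and $\|x_{\rm init}-\lambda v_0-x\|\le1/2$. Hence $\langle x,h\rangle\ge-1/2$.
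- We have $f'(x_0;h)\le8\|v_0\|$. Hence $h-9v_0/\|v_0\|$ is a descent direction of length at most 10.

The second property gives $w(\mathcal H)\le10\sqrt{d_0}$.

The mean $\mathbb E\langle\tilde a_1,h\rangle_+$ is a continuous function of $\langle x,h\rangle$, and it is positive unless $h=-x$. By the first property, it is at least an absolute constant on $\mathcal H$.

Multiplying the $\tilde a_i$ by independent random signs gives standard Gaussian vectors. Symmetrization and contraction therefore yield
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_{i\le m}\langle\tilde a_i,h\rangle_+-\mathbb E\langle\tilde a_1,h\rangle_+\Big|\le\frac{C(w(\mathcal H)+1)}{\sqrt m}.$$
For $m\ge Cd_0$, Markov's inequality shows that, with probability at least $0.99$, the empirical mean is positive on all of $\mathcal H$. This rules out (14). ∎

### 5.6 Proof of Proposition 1

Take $s$ disjoint blocks of $\lfloor n/s\rfloor$ coordinates. In each block, independently choose a uniformly random coordinate and give it the value $\pm s^{-1/2}$ with a random sign.

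Let $R=\langle x,x'\rangle$ be the overlap of two independent draws. Then $sR$ is a sum of independent symmetric variables bounded by 1, with total variance at most $2s^2/n$. Bernstein's inequality gives
$$(\mathbb E|R|^j)^{1/j}\le C\vartheta_j,\qquad\vartheta_j:=\sqrt{j/n}+j/s .$$

Put $\lambda_i^2=\mathbb E\zeta_i(y)^2/i!\le1$. Expand $p$ in Hermite polynomials of the measurement vectors, with coefficients that depend on the labels. As in [10], Cauchy–Schwarz gives
$$(\mathbb E_{\mathbb P}p-\mathbb E_{\mathbb Q}p)^2\le\operatorname{Var}_{\mathbb Q}(p)\sum_{j=1}^J\pi_j\,\mathbb ER^j ,$$
where $\pi_j$ is the coefficient of $t^j$ in $\big(1+\sum_{i\ge k}\lambda_i^2t^i\big)^m$.

We have $\pi_j=0$ for $1\le j<k$. Using $\binom mr\le e^j(m/j)^r$, we also have
$$\pi_j\le\sum_{1\le r\le j/k}\binom mr\binom{j-1}{r-1}\le(2e)^j\max\{1,m/j\}^{j/k}.$$

Since $k\ge2$, both $\vartheta_j$ and $\vartheta_jj^{-1/k}$ are nondecreasing in $j$. The $j$-th term of the sum is therefore at most
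$$\big(C\vartheta_J\max\{1,(m/J)^{1/k}\}\big)^j .$$
Under the hypotheses, with $c$ small enough, this is at most $4^{-j}$. The sum is then less than $1/4$. ∎
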